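\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\Xbar}{\overline{X}_n}
\newcommand{\tod}{\xrightarrow{\ d\ }}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf\large Dilation Methods in Goodness-of-Fit Testing:\\
The Hankel Transform Statistic for the Gamma Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hadjicosta and Richards (2018) on the
limiting null distribution of their Hankel transform statistic for the gamma
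distributions. We work in a Hilbert space on which dilations are multiples of
isometries. There the empirical Hankel process is exactly a fixed continuous
function of the sample mean and a normalized i.i.d.\ sum, so that no remainder
has to be estimated. The only property of the Bessel functions that we use is
their power series. The proof gives convergence in a stronger norm than was
obtained originally, and it covers all shape parameters $\alpha>0$ in place of
$\alpha\ge 1/2$. From the same representation we derive the limiting
distribution under contiguous alternatives.
\end{abstract}

\tableofcontents

\section{Introduction}

Many goodness-of-fit statistics are weighted $L^2$-distances between an
empirical integral transform and the transform of a hypothesized distribution.
When a scale parameter is unknown, the observations are first divided by an
estimate of it. They then cease to be independent, and this is the chief
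difficulty in finding the limiting distribution of the statistic.

Baringhaus and Taherizadeh \cite{BT} constructed a test of this kind for the
exponential distributions by means of the Hankel transform. Hadjicosta and
Richards \cite{HR} extended it to the gamma distributions with known shape
parameter $\alpha\ge 1/2$. Their main result \cite[Theorem 3.5]{HR} is that the
underlying empirical process converges, in a weighted $L^2$-space, to a
Gaussian process with an explicit covariance function. Their proof, which is
modeled on \cite{BT} and fills most of their nine-page Section 3.2, begins with
a Taylor expansion of the Bessel kernel. It passes through three auxiliary
processes and shows separately that three differences are negligible. These
steps require a bound and a Lipschitz inequality for the derivative of the
kernel \cite[Lemmas 2.2 and 2.4]{HR}, an expectation involving that derivative,
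and two applications of the Central Limit Theorem in Hilbert space. We know of
no shorter proof in the literature. There are also general theorems for
degenerate $V$-statistics with estimated parameters, due to de Wet and Randles
\cite{dWR} and Cupari\'c, Milo\v{s}evi\'c, and Obradovi\'c \cite{CMO}. Those
theorems concern the statistic rather than the process, and their hypotheses
include bounds on the local oscillation of the kernel.

In this paper, we prove the theorem without approximating the process at all.
Dividing the data by the sample mean amounts to dilating the argument of the
transform. In a suitable Hilbert space, dilation is jointly continuous in the
function and the scale factor, and so the convergence follows from the Central
Limit Theorem and the Continuous Mapping Theorem.

The idea of transferring an estimated scale to the argument of a process is
classical. It is a random change of time in the sense of Billingsley
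\cite[Section 17]{Bil}. For empirical distribution functions, the counterpart
of our identity \eqref{identity} is a standard tool in the theory of spacings;
see Pyke \cite{Pyke}, Shorack \cite{Sho}, and, for gamma variables, Bouzebda
and Nessigha \cite[Eq.~(1.11)]{BN}. Among $L^2$-tests, the closest argument
known to us is that of Betsch and Ebner \cite[proof of Theorem 2.1]{BE}, who
treat a different statistic for the gamma family. They change variables in the
integral defining the statistic and then compare the resulting random weight
with the original one. What we add is the choice of the weight $t^{-2}$. It is
homogeneous, it dominates a multiple of every gamma density, and the variance
of the Hankel kernel is integrable against it. These three facts remove the
need for such a comparison and give the convergence of the process itself.

The paper is arranged as follows. Section \ref{sec:prelim} contains two lemmas,
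one on the moments of the Hankel kernel and one on dilations. In Section
\ref{sec:null}, we state and prove the limit theorem. In Section
\ref{sec:contiguous}, which is not needed for that proof, we apply the method
to contiguous alternatives and recover \cite[Theorem 4.1]{HR}.

\section{Bessel Functions and Dilations}
\label{sec:prelim}

\subsection{Notation and standard results}

Fix $\alpha>0$, and let $(a)_k=a(a+1)\cdots(a+k-1)$, with $(a)_0=1$. We denote
by $P_0$ the $Gamma(\alpha,1)$ distribution, which has density
$x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, $x>0$, and $k$th moment $(\alpha)_k$. The
\emph{Hankel kernel} is the entire function
\begin{equation}
\label{phi}
\phi(z)=\sum_{k=0}^\infty \frac{(-z)^k}{k!\,(\alpha)_k}.
\end{equation}
By the series definitions of the Bessel function $J_{\alpha-1}$ and the
modified Bessel function $I_{\alpha-1}$ we have, for $z>0$,
\begin{equation}
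\label{bessel}
\begin{aligned}
\phi(z)&=\Gamma(\alpha)\,z^{(1-\alpha)/2}J_{\alpha-1}(2\sqrt z),\\
\phi(-z)&=\Gamma(\alpha)\,z^{(1-\alpha)/2}I_{\alpha-1}(2\sqrt z).
\end{aligned}
\end{equation}
At $z=0$, the right-hand sides are defined by continuity.

We will use two textbook limit theorems, both of which are also used in
\cite{HR}.

\smallskip
\noindent\emph{The Central Limit Theorem} \cite[Theorem 2.7]{Bosq}.
Let $V_1,V_2,\ldots$ be i.i.d.\ centered random elements of a real separable
Hilbert space, with $E\|V_1\|^2<\infty$. Then
$n^{-1/2}\sum_{j=1}^nV_j\tod G$, where $G$ is centered Gaussian and
$E\langle G,f\rangle^2=E\langle V_1,f\rangle^2$ for all $f$. These variances
determine the distribution of a centered Gaussian element.

\smallskip
\noindent\emph{The Continuous Mapping Theorem}
\cite[Theorems 4.4 and 5.1]{Bil}.
Let $W_n$ and $R_n$ be random elements of separable metric spaces such that
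$W_n\tod W$ and $R_n$ converges in probability to a constant $r$. Then
$\Psi(W_n,R_n)\tod\Psi(W,r)$ for every continuous map $\Psi$ into a metric
space.

\subsection{Moments of the Hankel kernel}

The first formula below is a form of Weber's second exponential integral
\cite[(10.22.67)]{NIST}. We derive it directly from \eqref{phi}.

\begin{lemma}
\label{lem:moments}
Let $X\sim P_0$. For $u,v\in\bR$,
\begin{gather}
E[\phi(uX)\phi(vX)]=e^{-u-v}\phi(-uv), \label{second}\\
E\,\phi(uX)=e^{-u},\qquad E[(X-\alpha)\phi(uX)]=-ue^{-u}. \label{first}
\end{gather}
Further,
\begin{equation}
\label{finite}
\int_0^\infty \Var\big(\phi(tX)\big)\,\frac{\dd t}{t^2}<\infty.
\end{equation}
\end{lemma}

\begin{proof}
The Chu--Vandermonde identity \cite[(15.4.24)]{NIST} states that
${}_2F_1(-i,-j;\alpha;1)=(\alpha+j)_i/(\alpha)_i$ for integers $i,j\ge0$. On
division by $i!\,j!$, it becomes
\[
\frac{(\alpha)_{i+j}}{i!\,j!\,(\alpha)_i(\alpha)_j}
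=\sum_{k=0}^{\min(i,j)}\frac{1}{k!\,(\alpha)_k\,(i-k)!\,(j-k)!}.
\]
Multiply by $(-u)^i(-v)^j$ and sum over $i$ and $j$. Since
$EX^{i+j}=(\alpha)_{i+j}$, the left-hand side gives $E[\phi(uX)\phi(vX)]$, and
the right-hand side gives $\phi(-uv)e^{-u}e^{-v}$. For $u,v\le0$ all terms are
nonnegative and the total is finite; this case justifies the rearrangements for
all $u,v$.

Setting $v=0$ gives the first part of \eqref{first}. The second part follows by
termwise integration from $E[(X-\alpha)X^k]=k(\alpha)_k$, the series being
dominated by $(X+\alpha)\phi(-|u|X)$, a product of square-integrable variables.

Finally,
$\Var(\phi(tX))=e^{-2t}\sum_{k\ge1}t^{2k}/(k!\,(\alpha)_k)$ by \eqref{second}
and \eqref{first}. Hence the integral in \eqref{finite} equals
\[
\sum_{k=1}^\infty\frac{(2k-2)!}{2^{2k-1}\,k!\,(\alpha)_k}
=\sum_{k=1}^\infty\frac{1}{k(2k-1)}\,\frac{(1/2)_k}{(\alpha)_k},
\]
which is finite because $(1/2)_k/(\alpha)_k=O(k^{1/2-\alpha})$.
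\end{proof}

\subsection{A Hilbert space adapted to dilations}

Let $\bH$ be the real separable Hilbert space of (equivalence classes of)
measurable functions on $(0,\infty)$ with
\[
\|f\|^2=\int_0^\infty f(t)^2\,\frac{\dd t}{t^2}<\infty.
\]
Since $t^{\alpha+1}e^{-t}$ is bounded, \emph{$\bH$ is continuously embedded in
$L^2(P_0)$}. By Fubini's theorem, a jointly measurable centered process $W$
with $\int_0^\infty E[W(t)^2]\,t^{-2}\dd t<\infty$ is a centered
square-integrable random element of $\bH$, and its covariance function
determines the variances $E\langle W,f\rangle^2$, $f\in\bH$.

For $r>0$, define the dilation $D_rf(t)=f(t/r)$. A change of variable shows
that
\begin{equation}
\label{isometry}
\|D_rf\|=r^{-1/2}\|f\|.
\end{equation}
Define also the difference quotient
\[
q_r(t)=\frac{e^{-t/r}-e^{-t/\alpha}}{r-\alpha}\quad(r\ne\alpha),
\qquad q_\alpha(t)=\alpha^{-2}\,te^{-t/\alpha}.
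\]

\begin{lemma}
\label{lem:continuous}
The formula $\Psi(f,y,r)=D_rf+y\,q_r$ defines a continuous map from
$\bH\times\bR\times(0,\infty)$ to $\bH$.
\end{lemma}

\begin{proof}
Let $f_m\to f$ in $\bH$ and $r_m\to r>0$. If $f_0$ is continuous with compact
support in $(0,\infty)$, then $D_{r_m}f_0\to D_rf_0$ by dominated convergence.
By \eqref{isometry} and the triangle inequality,
\[
\limsup_{m\to\infty}\|D_{r_m}f_m-D_rf\|\le 2r^{-1/2}\|f-f_0\|.
\]
Such functions $f_0$ are dense in $\bH$, so $D_{r_m}f_m\to D_rf$.

Next, $q_{r_m}\to q_r$ pointwise. If $[a,b]\subset(0,\infty)$ contains $\alpha$
and all $r_m$, then $0\le q_{r_m}(t)\le a^{-2}te^{-t/b}$ by the Mean Value
Theorem. This bound belongs to $\bH$, so $q_{r_m}\to q_r$ in $\bH$.
\end{proof}

\section{The Hankel Transform Test for Gamma Distributions}
\label{sec:null}

\subsection{The test statistic}

Let $X_1,\ldots,X_n$ be positive i.i.d.\ observations with sample mean $\Xbar$.
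The null hypothesis is that they are gamma-distributed with the given shape
parameter $\alpha$ and an unknown rate. By \eqref{bessel}, the empirical Hankel
process and the test statistic of \cite[(3.5), (3.3)]{HR} are
\begin{equation}
\label{Zn}
Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^n
\big[\phi(tX_j/\Xbar)-e^{-t/\alpha}\big],
\qquad
T_n^2=\int_0^\infty Z_n^2(t)\dd P_0(t).
\end{equation}
Neither changes when the data are rescaled, so under the null hypothesis we may
take the rate to be $1$.

\subsection{The limiting null distribution}

For $\alpha\ge1/2$, the assertions about $L^2(P_0)$ and $T_n^2$ in the
following result constitute Theorem 3.5 of \cite{HR}.

\begin{theorem}
\label{thm:main}
Let $\alpha>0$, and let $X_1,X_2,\ldots$ be i.i.d.\ with distribution $P_0$.
There is a centered Gaussian process $Z=\{Z(t),t\ge0\}$, whose sample paths are
continuous and belong to $\bH\subset L^2(P_0)$, with covariance function
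\begin{equation}
\label{K}
K(s,t)=e^{-(s+t)/\alpha}\Big[\Gamma(\alpha)(st/\alpha^2)^{(1-\alpha)/2}
I_{\alpha-1}\big(2\sqrt{st}/\alpha\big)-\alpha^{-3}st-1\Big].
\end{equation}
As $n\to\infty$, we have $Z_n\tod Z$ both in $\bH$ and in $L^2(P_0)$, and
\[
T_n^2\tod\int_0^\infty Z^2(t)\dd P_0(t).
\]
\end{theorem}

\begin{remark}
The proof consists of the identity \eqref{identity} below, a passage to the
limit, and the calculation of a covariance. The passage to the limit cannot be
made in the same way in $L^2(P_0)$, because $D_r$ is unbounded on that space
for every $r<1$. This is the reason for introducing $\bH$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $x>0$, let $V(x)$ be the pair formed by the function
$t\mapsto\phi(tx)-e^{-t}$ and the number $x-\alpha$. By \eqref{first} and
\eqref{finite}, the $V(X_j)$ are i.i.d., centered, square-integrable random
elements of the Hilbert space $\bH\times\bR$. Write
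$(U_n,N_n)=n^{-1/2}\sum_{j=1}^nV(X_j)$, that is,
\[
U_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\big[\phi(tX_j)-e^{-t}\big],
\qquad N_n=\sqrt n\,(\Xbar-\alpha).
\]
By \eqref{Zn},
$Z_n(t)=U_n(t/\Xbar)+\sqrt n\,(e^{-t/\Xbar}-e^{-t/\alpha})$. In other words,
\begin{equation}
\label{identity}
Z_n=\Psi(U_n,N_n,\Xbar).
\end{equation}
By the Central Limit Theorem, $(U_n,N_n)$ converges in distribution to a
centered Gaussian element $(U,N)$, and by the Law of Large Numbers,
$\Xbar\to\alpha$. Lemma \ref{lem:continuous} and the Continuous Mapping Theorem
now give
\[
Z_n\tod\Psi(U,N,\alpha)\quad\text{in }\bH.
\]

We next calculate the covariance. The map $\Psi(\cdot,\cdot,\alpha)$ is linear
and continuous. Therefore $\Psi(U,N,\alpha)$ is centered Gaussian, with the
same covariance operator as $\Psi(V(X_1),\alpha)=g(\cdot,X_1)$, where
\begin{equation}
\label{g}
g(t,x)=\phi(tx/\alpha)-e^{-t/\alpha}+\alpha^{-2}(x-\alpha)\,te^{-t/\alpha}.
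\end{equation}
Put $u=s/\alpha$ and $v=t/\alpha$. From Lemma \ref{lem:moments} and
$\Var(X_1)=\alpha$, we obtain
\[
E[g(s,X_1)g(t,X_1)]
=e^{-u-v}\Big[\phi(-uv)-1-\frac{2uv}{\alpha}+\frac{uv}{\alpha}\Big],
\]
and by \eqref{bessel} this equals $K(s,t)$.

It remains to realize the limit as a process defined at every $t\ge0$. By
\eqref{phi}, $K(s,t)=\sum_{k\ge2}w_k(s)w_k(t)$, where
$w_k(t)=e^{-t/\alpha}(t/\alpha)^k/\sqrt{k!\,(\alpha)_k}$. With independent
standard normal variables $\xi_k$, define
\[
Z(t)=\sum_{k=2}^\infty\xi_k\,w_k(t).
\]
This series almost surely converges uniformly on bounded intervals, since
$\sum_k\sup_{0\le t\le M}w_k(t)<\infty$ for each $M$. It also converges in mean
square in $\bH$, since $\sum_k\|w_k\|^2=E\|g(\cdot,X_1)\|^2<\infty$. Thus $Z$
is a continuous centered Gaussian process with covariance function $K$, and it
is a Gaussian element of $\bH$. It therefore has the same distribution as
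$\Psi(U,N,\alpha)$.

Finally, the embedding $\bH\to L^2(P_0)$ and the squared norm on $L^2(P_0)$ are
continuous, which gives the two remaining limits.
\end{proof}

\section{Contiguous Alternatives}
\label{sec:contiguous}

\subsection{Assumptions}

For each $n$, let $X_{n1},\ldots,X_{nn}$ be i.i.d.\ with distribution $Q_n$,
and form $Z_n$, $T_n^2$, $U_n$, $N_n$, and $\Xbar$ from these variables. We
assume that
\begin{equation}
\label{local}
\frac{\mathrm{d}Q_n}{\mathrm{d}P_0}=1+n^{-1/2}h_n,
\qquad h_n\to h\ \text{ in }L^2(P_0).
\end{equation}
The assumptions in \cite[Section 4.1]{HR} are that $\alpha\ge1/2$, that
$h_n\to h$ almost everywhere, and that $\sup_n\int h_n^4\dd P_0<\infty$. As is
noted there, they imply \eqref{local} by uniform integrability.

\subsection{The limiting distribution under contiguous alternatives}

The identity \eqref{identity} holds for all positive data, so we need only find
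the limit of $(U_n,N_n)$. We do this by the classical maximal coupling, in
place of the lemmas of Le Cam that are used in \cite{HR}.

\begin{theorem}
Let $\alpha>0$, assume \eqref{local}, and set
$c(t)=\int_0^\infty g(t,x)h(x)\dd P_0(x)$, with $g$ as in \eqref{g}. Then
$Z_n\tod Z+c$ both in $\bH$ and in $L^2(P_0)$, and
\[
T_n^2\tod\int_0^\infty\big(Z(t)+c(t)\big)^2\dd P_0(t).
\]
\end{theorem}

\begin{proof}
The function $1-e^{-t}$ belongs to $\bH$, so \eqref{finite} shows that
$t\mapsto\phi(tx)-1$ belongs to $\bH$ for some $x>0$. By \eqref{isometry}, it
does so for every $x>0$, with norm $x^{1/2}\|\phi-1\|$. Hence
$\|V(x)\|\le C(1+x)$ for a constant $C$, and $\|V\|$ has moments of all orders
under $P_0$.

By maximal coupling \cite[Section I.5]{Lind}, we may choose i.i.d.\ pairs
$(X_{nj},X'_{nj})$, $j=1,\ldots,n$, with marginal distributions $Q_n$ and
$P_0$, such that for every Borel set $B$,
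\[
P(X_{nj}=X'_{nj}\in B)=\int_B\min\big(1,\,1+n^{-1/2}h_n\big)\dd P_0.
\]
Restricted to the event $\{X_{nj}\ne X'_{nj}\}$, the distributions of the two
variables then have $P_0$-densities $n^{-1/2}h_n^+$ and $n^{-1/2}h_n^-$. Put
$\Delta_{nj}=V(X_{nj})-V(X'_{nj})$. By \eqref{local} and the Cauchy--Schwarz
inequality,
\begin{align*}
E\|\Delta_{n1}\|^2&\le2n^{-1/2}\int\|V\|^2\,|h_n|\dd P_0\to0,\\
\sqrt n\,E\Delta_{n1}&=\int Vh_n\dd P_0\to\mu:=\int Vh\dd P_0.
\end{align*}
By independence, $n^{-1/2}\sum_{j=1}^n\Delta_{nj}\to\mu$ in mean square. Since
$n^{-1/2}\sum_{j=1}^nV(X'_{nj})\tod(U,N)$, it follows that
$(U_n,N_n)\tod(U,N)+\mu$. In particular, $\Xbar=\alpha+n^{-1/2}N_n\to\alpha$ in
probability. By \eqref{identity} and Lemma \ref{lem:continuous},
\[
Z_n\tod\Psi(U,N,\alpha)+\Psi(\mu,\alpha)\quad\text{in }\bH.
\]
The first term is distributed as $Z$, and the second is
$\int g(\cdot,x)h(x)\dd P_0(x)=c$. The other two limits follow as in Theorem
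\ref{thm:main}.
\end{proof}

\end{document}
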